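# PAC Prediction Sets Under Almost Every Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets calibrated on one distribution lose their guarantee when the covariates shift. Existing corrections rely on importance weights that are known, smooth, or otherwise learnable, and some assumption is provably needed. We show that an arbitrarily small random perturbation is enough. Let the source distribution and the labels be arbitrary, and let the weight be any bounded measurable function on $\mathbb R^d$. Rescale and translate its argument once, by random amounts of size $\sigma$. The weight is as rough as before and cannot be estimated. Nevertheless, we construct *probably approximately correct (PAC)* prediction sets that are valid in finite samples and have excess coverage $\tilde O(m^{-1/2}+n^{-1/2})$, given $m$ labeled source and $n$ unlabeled target examples. The exponent is the one for known weights, in every dimension. Consequently, every weight function admits this rate for almost every scale and offset. We also determine which perturbations suffice. For $m=n$, the critical size is $\sigma=m^{-1/d}$, up to logarithms. Moreover, every connected matrix group, combined with translations, either gives the near-parametric rate or leaves the problem unsolvable at every sample size.

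## 1 Introduction

A prediction set reports uncertainty by listing the labels that are plausible for an input. When calibration and test data share a distribution, one can guarantee that, with high probability over the calibration data, the set rarely misses the true label (Wilks, 1941; Vovk, 2013). Under *covariate shift*, the inputs change distribution while the conditional label distribution does not, and this guarantee fails.

Park et al. (2022) restore it by rejection sampling with importance weights (IWs). When the IWs are unknown, they enclose them in intervals, assuming that the densities vary by at most $E$ on each bin of a partition. They leave three questions open: whether the sets have optimal size, how to choose $E$ rigorously, and how to use probabilistic uncertainty about the IWs. The second is a serious obstacle. With no assumption on the shift, finite-sample PAC sets are uninformative (Qiu et al., 2023). Under Hölder assumptions, parametric rates for the closely related missing-data mean require smoothness proportional to the dimension (Robins et al., 2009).

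We show that these obstructions require the IWs to be aligned with the labels to extreme precision. An adversary chooses the source distribution, the score function, and a measurable function $\phi:\mathbb R^d\to[0,1]$. The IW is then proportional to
$$w(x)=\phi\big((1+\sigma\gamma)x+\sigma z\big),\qquad(\gamma,z)\sim\mathrm{Uniform}([-1,1]^{d+1}).\tag{1}$$
The pair $(\gamma,z)$ is drawn once, shared by all inputs, and never observed. Thus, it does not smooth $w$.

Our algorithm does not estimate the IWs. It learns from the source to impute scores, applies the imputation to the target inputs, and calibrates on the result. For fixed $d,\sigma$, confidence level, and bound on the IWs, its excess coverage is $O(m^{-1/2}\ln^{3/2}m+n^{-1/2})$, which is optimal up to the logarithm (Theorems 2 and 3). A version that does not know $\sigma$ attains a near-parametric rate for almost every fixed scale and offset (Corollary 1).

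We then ask how much randomness is needed. A perturbation slightly larger than $m^{-1/d}$, the spacing of a grid with $m$ points, suffices, and a slightly smaller one does not (Theorem 3). Its type also matters. Translations alone never suffice, whereas translations combined with dilations, rotations, or squeezes do. Theorem 4 classifies all connected matrix groups.

**Related work.** For known IWs, Tibshirani et al. (2019) give marginal coverage, Park et al. (2022) give PAC coverage, and Pournaderi (2026) gives sharp training-conditional rates. For estimated IWs, Lei and Candès (2021) and Wang and Goel (2026) bound the coverage error by the $L^1$ error of the estimate. Doubly robust methods replace this by a product of the errors for the IWs and for the conditional miscoverage (Qiu et al., 2023; Yang et al., 2024). In model (1), neither function can be estimated uniformly, so none of these bounds gives a vanishing error over the model.

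Our model is a form of smoothed analysis (Spielman and Teng, 2004). It differs from models that add fresh noise to each input (Chandrasekaran et al., 2024), where averaging makes the relevant function smooth. Jeong and Rothenhäusler (2024) and Jin and Rothenhäusler (2026) study shifts built from many independent random reweightings. Our shift is adversarial except for $d+1$ random numbers. Appendix A credits the techniques we use.

## 2 Background on PAC Prediction Sets

**Prediction sets.** Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X=[-1,1]^d$. Its marginal $P_X$ may be discrete, singular, or continuous. Given a score function $f:\mathcal X\times\mathcal Y\to\mathbb R_{\ge0}$ and a threshold $\tau\ge0$, define
$$C_\tau(x)=\{y: f(x,y)\ge\tau\},\qquad L_P(C_\tau)=\mathbb P_{(x,y)\sim P}[f(x,y)<\tau].$$
Raising $\tau$ shrinks the sets and increases the error.

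**Clopper–Pearson calibration.** Let $\overline\theta(k;n,\delta')$ be the smallest $\theta$ with $\mathbb P[\mathrm{Binom}(n,\theta)\le k]\le\delta'$, or $1$ if there is none. Given scores $s_1,\dots,s_n\ge0$ and a level $\varepsilon'<1$, set
$$\hat\tau=\max\big\{\tau\ge0:\ \overline\theta(\#\{i:s_i<\tau\};n,\delta')\le\varepsilon'\big\},\tag{2}$$
with $\hat\tau=0$ if no threshold is feasible. This rule has the following two-sided guarantee (see Appendix B.1 for a proof).

**Lemma 1.** *Let the $s_i$ be i.i.d., and let $\tilde L(\tau)=\mathbb P[s_1<\tau]$. With probability at least $1-2\delta'$, both of the following hold: (i) $\hat\tau=0$ or $\tilde L(\hat\tau)\le\varepsilon'$; (ii) $\hat\tau\ge\tau$ whenever $\tilde L(\tau)\le\varepsilon'-\sqrt{2\ln(1/\delta')/n}$.*

## 3 PAC Prediction Sets Under Perturbed Covariate Shift

We first give an algorithm for random weights that satisfy a second-moment condition. We then show that model (1) satisfies this condition for every $\phi$.

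### 3.1 Problem Formulation

**Preliminaries and assumptions.** For a weight $w:\mathcal X\to[0,1]$, let $\bar w=\mathbb E_P[w(x)]$. If $\bar w>0$, the target distribution is $dQ=(w(x)/\bar w)\,dP$. Every covariate shift with IWs bounded by $b$ has this form with $\bar w\ge1/b$. We let $w$ be a jointly measurable random function, while $P$ and $f$ are fixed.

**Inputs.** We receive $3m$ i.i.d. labeled examples from $P$, independent of $w$, where $m\ge2$. We also receive $n$ unlabeled examples, which are i.i.d. from $Q_X$ given $w$ and the source data.

**Problem.** A threshold $\hat\tau$ *succeeds with excess $\eta$* if
$$L_Q(C_{\hat\tau})\le\varepsilon,\qquad\text{and}\qquad\hat\tau\ge\tau\ \text{ whenever }\ L_Q(C_\tau)\le\varepsilon-\eta.\tag{3}$$
The second condition is a size guarantee. At every input, our set is contained in the one chosen by an oracle that knows $Q$ and works at level $\varepsilon-\eta$. An algorithm is *$(\varepsilon,\delta)$-PAC with excess $\eta$* if
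$$\mathbb P\big[\bar w\ge1/b\text{ and (3) fails}\big]\le\delta.$$
The probability is over $w$, the samples, and the algorithm's randomness.

**The IWs cannot be estimated.** In (1), take $P_X$ uniform on $N\gg m+n$ points. Give $\phi$ independent uniform values in $\{1/2,1\}$ on the cells of a very fine grid. The perturbed points almost always fall in distinct cells, so their weights are independent, and the samples touch a vanishing fraction of them. Valid intervals for the IWs must then have constant width.

### 3.2 Score Imputation Strategy

We learn to impute scores so that the imputation errors are nearly uncorrelated with a collection of Fourier features. The following assumption says which features are needed.

**Frequency model.** Let $\Xi$ be a random $d\times p$ matrix whose law is known. For $\omega\in\mathbb R^p$ and $v\in\mathbb R^d$, define
$$k_\omega(v)=\mathbb E\,e^{\mathrm i\langle\Xi\omega,v\rangle}.$$

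**Assumption 1.** *There are known $\Gamma,K\ge1$ such that the following hold.*

*(a) There is a measure $\Lambda$ on $\mathbb R^p$ of mass at most $\Gamma$ such that, for all finite families $c_t\in\mathbb R$ and $x_t\in\mathcal X$,*
$$\mathbb E\Big(\sum_tc_tw(x_t)\Big)^2\le\int\sum_{s,t}c_sc_t\,k_\omega(x_s-x_t)\,\Lambda(d\omega).$$

*(b) For each $v$, we know a set $\mathcal H(v)$ of at most $K$ affine hyperplanes in $\mathbb R^p$ such that $|k_\omega(v)-k_{\omega'}(v)|\le1/m$ whenever no member of $\mathcal H(v)$ strictly separates $\omega$ from $\omega'$.*

The measure $\Lambda$ is unknown and may sit at arbitrarily high frequencies, so (a) imposes no smoothness. Part (b) concerns only the law of $\Xi$.

**Dyadic encoding.** Let $\ell=\lceil\log_2(m+2)\rceil$. Let $\mathcal I$ be the dyadic intervals of integers in $[0,2^\ell)$ of lengths $1,2,\dots,2^{\ell-1}$. Encode $j\in\{0,\dots,m\}$ by $h(j)=(\mathbb 1(j\in I))_{I\in\mathcal I}$. Then $\|h(j)-h(j')\|^2\le2\ell$. Also, every initial segment of $\{0,\dots,m\}$ is a disjoint union of at most $\ell$ members of $\mathcal I$.

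**Algorithm.** Set
$$M=\big\lceil m(m+1)\ln(m+1)+mp\ln(mK+1)\big\rceil,\qquad J=M(mK+1)^p,$$
$$\lambda=\sqrt{\frac{\ln(2J)}{m\ell}},\qquad\Delta=5b\ell\sqrt{\frac{3\Gamma\ln(2J)}{m\delta}}.$$
We view $\mathbb C^{\mathcal I}$ as a real Euclidean space and define $\Psi(V)=\cosh(\lambda\|V\|)$ on it.

> **Algorithm 1 (PS-I: prediction sets by imputation).**
>
> 1. *Grid.* Sort the scores of the first $m$ source examples as $\tau_1\le\dots\le\tau_m$, and put $\tau_0=0$. For $s\ge0$, let $j(s)=\max\{j:\tau_j\le s\}$.
> 2. *Net.* Split the first $2m$ source inputs into disjoint pairs, with differences $v_1,\dots,v_m$. Let $\Omega$ contain $0$ and the minimum-norm point of every nonempty intersection of at most $p$ hyperplanes from $\bigcup_i\mathcal H(v_i)$.
> 3. *Features.* Draw independent copies $\Xi_1,\dots,\Xi_M$ of $\Xi$. Let $\mathcal F=\{\Xi_i\omega:i\le M,\ \omega\in\Omega\}$, so that $|\mathcal F|\le J$.
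> 4. *Imputation rules.* Call the remaining source examples $(x_t,y_t)$, $t\le m$, and put $V_0\equiv0$. For $t=1,\dots,m$, breaking ties toward smaller $j$, define
> $$g_t(x)=\operatorname*{arg\,max}_{0\le j\le m}\sum_{\xi\in\mathcal F}\big\langle\nabla\Psi(V_{t-1}(\xi)),\,e^{\mathrm i\langle\xi,x\rangle}h(j)\big\rangle,$$
> $$r_t=h\big(j(f(x_t,y_t))\big)-h(g_t(x_t)),\qquad V_t(\xi)=V_{t-1}(\xi)+e^{\mathrm i\langle\xi,x_t\rangle}r_t.$$
> 5. *Calibration.* For each target input $x$, draw a fresh uniform $t\in\{1,\dots,m\}$ and impute the score $\tau_{g_t(x)}$. Return the threshold (2) for these $n$ scores, with $\varepsilon'=\varepsilon-\Delta$ and $\delta'=\delta/3$.

The running time is polynomial in $J$, $n$, and $d$. Only the last step uses the target data. Let $\tilde L(\tau)$ be the probability that an imputed score is below $\tau$, conditional on $w$ and Steps 1–4, and let
$$D=\sup_{\tau\ge0}|\tilde L(\tau)-L_Q(C_\tau)|.$$
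We set $\bar wD=0$ when $\bar w=0$. Then we have the following (see Appendix B.2 for a proof).

**Theorem 1.** *Under Assumption 1, for every $P$ and $f$,*
$$\mathbb E\big[(\bar wD)^2\big]\le\frac{25\,\Gamma\ell^2\ln(2J)}{m}.\tag{4}$$
*Consequently, PS-I is $(\varepsilon,\delta)$-PAC with excess $2\Delta+\sqrt{2\ln(3/\delta)/n}$.*

### 3.3 Arbitrary Importance Weights

The two parts of the perturbation (1) supply the two parts of Assumption 1.

**Random offset.** Averaging over a translation removes the cross terms between different frequencies of $\phi$. This gives the following (see Appendix B.3 for a proof).

**Lemma 2.** *Let $B$ be a random $d\times d$ matrix, independent of $z\sim\mathrm{Uniform}([-1,1]^d)$. Suppose that $\|Bx+\sigma z\|_\infty\le R$ for all $x\in\mathcal X$ almost surely. For every measurable $\phi:\mathbb R^d\to[0,1]$, the weight $w(x)=\phi(Bx+\sigma z)$ satisfies Assumption 1(a) with $\Xi=B^\top$ and $\Gamma=(R/\sigma)^d$.*

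**Random scale.** A single high-frequency wave can match any sign pattern on a suitable finite set, so an offset alone is not enough. A random scale spreads each frequency over a segment. As a result, $k_\omega(v)$ decays in $\langle\omega,v\rangle$, and Assumption 1(b) holds with $K\le5m^2/\sigma$. This yields our main result (see Appendix B.3 for a proof).

**Theorem 2.** *Let $0<\sigma\le1$. For every $P$, every $f$, and every measurable $\phi:\mathbb R^d\to[0,1]$, PS-I with $\Xi=(1+\sigma\gamma)I_d$ is $(\varepsilon,\delta)$-PAC in model (1) with excess*
$$\eta\le C\,b\ln m\,\sqrt{\frac{(3/\sigma)^d\,d\ln(m/\sigma)}{m\,\delta}}+\sqrt{\frac{2\ln(3/\delta)}{n}},$$
*where $C$ is a universal constant.*

The function $\phi$ may depend on $P$ and $f$ in any way. For instance, it may be the conditional miscoverage probability itself. The perturbation need not be uniform either. If its density is at most $\kappa$ times the uniform one, it suffices to replace $\delta$ by $\delta/\kappa$.

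**Almost every shift.** We can also remove the randomness from the shift, along with the need to know $\sigma$ or $b$ (see Appendix B.4 for a proof).

**Corollary 1.** *Run Steps 1–4 with $\sigma=1$ and $m$ rounded down to a power of two. Run Step 5 with $\Delta=m^{-1/2}\ln^{5/2}m$. Fix any $P$, $f$, and measurable $\phi:\mathbb R^d\to[0,1]$. For Lebesgue-almost every $(a,c)\in\mathbb R\times\mathbb R^d$, if the fixed weight $w(x)=\phi(ax+c)$ has $\bar w>0$, then for all sufficiently large $m$ and all $n$, (3) holds with probability at least $1-\delta$, with*
$$\eta=2m^{-1/2}\ln^{5/2}m+\sqrt{2\ln(3/\delta)/n}.$$

**Dimension-free bounds.** A factor exponential in $d$ is unavoidable in Theorem 2 for small $\sigma$ (see Section 4.1). It disappears if the random weight has no preferred location or direction (see Appendix B.4 for a proof).

**Corollary 2.** *Suppose that $\mathbb E[w(x)w(x')]=\int e^{-\omega^2\|x-x'\|^2/2}\Lambda(d\omega)$ for an unknown measure $\Lambda$ on $\mathbb R$. Then PS-I with $p=1$ and $\Xi\sim\mathcal N(0,I_d)$ runs in time $\mathrm{poly}(m,n,d)$. For every $P$ and $f$, it is $(\varepsilon,\delta)$-PAC with excess $Cb\ln^{3/2}m/\sqrt{m\delta}+\sqrt{2\ln(3/\delta)/n}$, where $C$ is universal.*

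By Mehler's formula, this covers every $[0,1]$-valued measurable function of a Matérn Gaussian field, with unknown smoothness and length scale.

## 4 Which Perturbations Suffice

In this section, guarantees are required for all $(P,f,\phi)$. The lower bounds apply to every randomized algorithm that outputs a threshold from $m\ge1$ source and $n\ge1$ target examples.

### 4.1 Size of the Perturbation

A small perturbation has no effect on a weight that is constant near each of many well-separated points. Combining this observation with a lower bound of Zeng et al. (2024) gives the following (see Appendix B.5 for a proof).

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\varepsilon<1/3$, $\delta\le1/4$, $b\ge3$, and $\sigma\le1/3$. If an algorithm is $(\varepsilon,\delta)$-PAC with excess $\eta$ in model (1), then $\eta\ge c\varepsilon/\sqrt{\min(m,n)}$. If also $\eta\le c\varepsilon$, then*
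$$(m+n)\ln(m+n)\ \ge\ c\Big(\frac{2}{5\sigma}\Big)^d\delta^{-d/(d+1)}.$$

Fix $d,\varepsilon,\delta,b$, and take $m=n$ and $\sigma=m^{-\alpha}$. By Theorems 2 and 3, vanishing excess is possible for $\alpha<1/d$ and impossible for $\alpha>1/d$. Theorem 3 also shows that polynomial dependence on $1/\delta$ is necessary, which reflects the fact that the shift is drawn only once.

### 4.2 Type of the Perturbation

Let $H$ be a connected Lie subgroup of $GL_d(\mathbb R)$ whose Lie algebra has basis $A_1,\dots,A_r$. For fixed $\sigma>0$, consider
$$w(x)=\phi(Bx+\sigma z),\qquad B=\exp\Big(\sigma\sum_j\gamma_jA_j\Big),\qquad(\gamma,z)\sim\mathrm{Uniform}([-1,1]^{r+d}).\tag{5}$$
Call $H$ *degenerate* if there are $u,v\in\mathbb R^d$ with $\langle u,Bv\rangle=1$ for all $B\in H$. There are only two possible behaviors (see Appendix B.6 for a proof).

**Theorem 4.** *Fix $\varepsilon<1/3$, $\delta<1/2$, and $b\ge2$, and consider model (5).*

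*(i) If $H$ is not degenerate, then PS-I with a suitable $\Xi$ is $(\varepsilon,\delta)$-PAC with excess $O(m^{-1/2}\ln^{3/2}m+n^{-1/2})$. The constant does not depend on $(P,f,\phi)$.*

*(ii) If $H$ is degenerate, then for all $m$ and $n$, no algorithm is $(\varepsilon,\delta)$-PAC with excess $\varepsilon/5$.*

Case (i) includes dilations, the rotation group $SO(d)$ for $d\ge2$, and the planar squeezes $\mathrm{diag}(e^t,e^{-t})$. Case (ii) includes the trivial group, shears, and rotations about a fixed axis in $\mathbb R^3$.

## 5 Conclusion

We have shown that PAC calibration under unknown covariate shift needs neither smooth nor learnable importance weights. One small random rescaling and translation gives a near-parametric rate for every source distribution, and we have identified the sizes and linear groups of perturbations that do so.

Like smoothness, the perturbation is a modeling assumption, and our constants are not tuned for practice. We have not settled the logarithmic factors, the exact power of $\delta$, or the joint dependence on $\sigma$ and $\eta$. It is also open whether the results hold when the target is fixed and the perturbation acts on selection into the source.

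## A Additional Related Work

**Imputation.** Kim et al. (2022) observe that a predictor whose errors are uncorrelated with a class of weights transfers to every shift in that class. Our class consists of all bounded functions, so it cannot be handled uniformly. Step 4 is an approachability argument (Blackwell, 1956) with the hyperbolic cosine potential (Spencer, 1977). Farina and Perdomo (2026) give related online methods for generating outcomes that pass a family of tests. Random Fourier features are due to Rahimi and Recht (2007). Lemma 4 uses the sampling argument of Gärtner and Welzl (2001), and the dyadic encoding is the classical Rademacher–Menshov device.

**Averaging over groups.** Applying Plancherel's theorem to randomly translated, rotated, or dilated sets is classical in lattice point counting and discrepancy theory (Kendall, 1948; Beck, 1987). Besserve et al. (2018) use random group elements to express that two causal mechanisms are unrelated. The proof of Theorem 4(ii) hides a correlation among many atoms, following the idea of Robins and Ritov (1997).

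## B Proofs

### B.1 Proof of Lemma 1

By Theorem 1 of Park et al. (2022), (i) holds with probability at least $1-\delta'$. For (ii), let $a=\sqrt{\ln(1/\delta')/(2n)}$. If $\varepsilon'<2a$, there is nothing to prove. Otherwise, since $\tilde L$ is left-continuous, there is a largest $\tau^\circ$ with $\tilde L(\tau^\circ)\le\varepsilon'-2a$. By Hoeffding's inequality, with probability at least $1-\delta'$, at most $n(\varepsilon'-a)$ scores lie below $\tau^\circ$. The same inequality gives $\overline\theta(k;n,\delta')\le k/n+a$. Thus, $\tau^\circ$ is feasible in (2). $\square$

### B.2 Proof of Theorem 1

We first control the sampled features, then all frequencies, and finally the weight. Write $G=4m\ell\ln(2J)$.

**Lemma 3.** *For every $\xi\in\mathcal F$, we have $\|V_m(\xi)\|^2\le G$.*

*Proof.* The Hessian of $\Psi$ has eigenvalues $\lambda^2\cosh(\lambda\|V\|)$ and $\lambda\sinh(\lambda\|V\|)/\|V\|$. Both are at most $\lambda^2\Psi(V)$. Fix $t$, and let
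$$F(a)=\sum_{\xi\in\mathcal F}\Psi\big(V_{t-1}(\xi)+a\,e^{\mathrm i\langle\xi,x_t\rangle}r_t\big).$$
Then $F''\le\mu^2F$ with $\mu^2=2\ell\lambda^2$. The definition of $g_t$ gives $F'(0)\le0$. Therefore,
$$F(1)=F(0)\cosh\mu+F'(0)\frac{\sinh\mu}{\mu}+\int_0^1\frac{\sinh(\mu(1-a))}{\mu}(F''-\mu^2F)(a)\,da\le F(0)e^{\ell\lambda^2}.$$
After $m$ steps, $\frac12e^{\lambda\|V_m(\xi)\|}\le Je^{m\ell\lambda^2}$. Substituting the value of $\lambda$ gives the claim. $\square$

**Lemma 4.** *For each fixed $\omega\in\mathbb R^p$, there is a point $\omega^\star\in\Omega$, determined by $\omega$ and $v_1,\dots,v_m$, such that for an independent copy $v$ of $v_1$,*
$$\mathbb E|k_\omega(v)-k_{\omega^\star}(v)|\le3p/m.$$

*Proof.* Let $Z(v)$ be the set of points that no member of $\mathcal H(v)$ strictly separates from $\omega$. It is an intersection of closed halfspaces and contains $\omega$. Let $\omega^\star$ be the minimum-norm point of $\bigcap_{i\le m}Z(v_i)$.

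By the optimality conditions and Carathéodory's theorem for cones, $\omega^\star$ is a nonnegative combination of the inward normals of at most $p$ active halfspaces. Hence it is the minimum-norm point of the intersection of their boundaries, so $\omega^\star\in\Omega$. It also remains optimal if any of the other halfspaces are removed.

Apply the last observation to $m+1$ i.i.d. differences. There are at most $p$ indices $i$ for which the minimizer computed without $v_i$ lies outside $Z(v_i)$. By exchangeability, $\mathbb P[\omega^\star\notin Z(v)]\le p/(m+1)$. Since $|k_\omega|\le1$, Assumption 1(b) bounds the expectation by $1/m+2p/(m+1)$. $\square$

For $\omega\in\mathbb R^p$, averaging over a fresh copy of $\Xi$ only, define
$$q(\omega)=\mathbb E_\Xi\|V_m(\Xi\omega)\|^2=\sum_{s,t}\langle r_s,r_t\rangle\,k_\omega(x_s-x_t).$$

**Lemma 5.** *For each fixed $\omega\in\mathbb R^p$, we have $\mathbb E\,q(\omega)\le10\,m\ell\ln(2J)$.*

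*Proof.* Condition on the source data. The function $V_m$ is then determined by the sequence $(g_t(x_t))_{t\le m}$, which has at most $(m+1)^m$ possible values. Call a pair consisting of such a sequence and a point $\omega'\in\Omega$ *bad* if the corresponding function satisfies $\mathbb P_\Xi[\|V_m(\Xi\omega')\|^2>G]>1/m$.

A fixed bad pair satisfies $\|V_m(\Xi_i\omega')\|^2\le G$ for all $i\le M$ with probability at most $e^{-M/m}$. By Lemma 3 and a union bound, the realized sequence belongs to a bad pair with probability at most
$$(m+1)^m(mK+1)^pe^{-M/m}\le1/m.$$
Since $\|V_m(\xi)\|^2\le2\ell m^2$ for every $\xi$, it follows that $\mathbb E\max_{\omega'\in\Omega}q(\omega')\le G+4\ell m$.

Next, $k_\omega(0)=1$ and $|\langle r_s,r_t\rangle|\le2\ell$, so
$$q(\omega)\le q(\omega^\star)+2\ell\sum_{s\ne t}|k_\omega(x_s-x_t)-k_{\omega^\star}(x_s-x_t)|.$$
Each difference $x_s-x_t$ with $s\ne t$ has the law of $v_1$ and is independent of $v_1,\dots,v_m$. Lemma 4 therefore gives $\mathbb E\,q(\omega)\le m\ell(4\ln(2J)+4+6p)$. The claim follows from $\ln(2J)\ge p+2$. $\square$

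**From frequencies to the weight.** Steps 1–4 are independent of $w$. Condition on them, and apply Assumption 1(a) to each coordinate of the vectors $r_t$. By Tonelli's theorem and Lemma 5,
$$\mathbb E\Big\|\sum_tw(x_t)r_t\Big\|^2\le\int\mathbb E\,q(\omega)\,\Lambda(d\omega)\le10\,\Gamma m\ell\ln(2J).\tag{6}$$

**From the sample to the population.** Define
$$\bar r_t=\int w(x)\big[h(j(f(x,y)))-h(g_t(x))\big]\,dP(x,y).$$
This is the conditional mean of $w(x_t)r_t$ given $w$, Steps 1–3, and the examples before $t$. Martingale differences are orthogonal, so
$$\mathbb E\Big\|\sum_t\big(w(x_t)r_t-\bar r_t\big)\Big\|^2\le2\ell m.\tag{7}$$

**Rounding.** Put $\tau_{m+1}=\infty$. Let $\zeta$ be the largest probability, over $j$, that a source score lies in the open gap $(\tau_j,\tau_{j+1})$. Two fresh scores in the same gap must be adjacent among the $m+2$ scores, with ties broken at random. Adjacency has probability $2/(m+2)$, so $\mathbb E\zeta^2\le2/m$. For each $\tau$, the indicators $\mathbb 1(s<\tau)$ and $\mathbb 1(\tau_{j(s)}<\tau)$ differ only for $s$ in a single open gap.

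**Combining the bounds.** For each $\tau$, the set $\{j:\tau_j<\tau\}$ is an initial segment. Thus, $\mathbb 1(\tau_j<\tau)=\langle\beta_\tau,h(j)\rangle$ for a vector $\beta_\tau$ with $\|\beta_\tau\|^2\le\ell$. Moreover,
$$\bar w\big(L_Q(C_\tau)-\tilde L(\tau)\big)=\frac1m\sum_t\int w(x)\big[\mathbb 1(f(x,y)<\tau)-\mathbb 1(\tau_{g_t(x)}<\tau)\big]\,dP.$$
Rounding the true score changes the right side by at most $\zeta$ and turns it into $\langle\beta_\tau,\sum_t\bar r_t\rangle/m$. Hence
$$\bar wD\le\zeta+\frac{\sqrt\ell}{m}\Big\|\sum_t\bar r_t\Big\|.$$
By (6), (7), and Minkowski's inequality,
$$\sqrt{m\,\mathbb E[(\bar wD)^2]}\le\sqrt2+\sqrt2\,\ell+\ell\sqrt{10\Gamma\ln(2J)}\le5\ell\sqrt{\Gamma\ln(2J)},$$
where we used $\ell\ge2$ and $\ln(2J)\ge3$. This proves (4).

By Markov's inequality, $\mathbb P[\bar w\ge1/b,\ D>\Delta]\le\delta/3$. Given $w$ and Steps 1–4, the imputed scores are i.i.d., so the conclusions of Lemma 1 hold with probability at least $1-2\delta/3$. Together with $D\le\Delta$ and $L_Q(C_0)=0$, they imply (3) with the stated excess. $\square$

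### B.3 Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Setting $\phi$ to zero outside $[-R,R]^d$ does not change $w$, so we may assume $\|\phi\|_2^2\le(2R)^d$. The density of $\sigma z$ is at most $(2\sigma)^{-d}$. Let $\hat\phi$ be the unitary Fourier transform of $\phi$. For fixed $B$, Plancherel's theorem gives
$$\begin{aligned}\mathbb E_z\Big(\sum_tc_t\phi(Bx_t+\sigma z)\Big)^2&\le(2\sigma)^{-d}\int_{\mathbb R^d}\Big(\sum_tc_t\phi(Bx_t+u)\Big)^2du\\&=(2\sigma)^{-d}\int_{\mathbb R^d}|\hat\phi(\omega)|^2\Big|\sum_tc_te^{\mathrm i\langle B^\top\omega,x_t\rangle}\Big|^2d\omega.\end{aligned}$$
Average over $B$, and take $\Lambda(d\omega)=(2\sigma)^{-d}|\hat\phi(\omega)|^2d\omega$. Its mass is at most $(R/\sigma)^d$. $\square$

**Theorem 2.** Lemma 2 applies with $R=3$, giving $p=d$ and $\Gamma=(3/\sigma)^d$. Here
$$k_\omega(v)=\chi(\langle\omega,v\rangle),\qquad\chi(u)=e^{\mathrm iu}\,\frac{\sin(\sigma u)}{\sigma u}.$$
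We have $|\chi'|\le\mathbb E|1+\sigma\gamma|=1$, and $|\chi(u)|\le1/(2m)$ for $|u|\ge2m/\sigma$.

For $v\ne0$, let $\mathcal H(v)$ consist of the hyperplanes $\langle\omega,v\rangle=j/m$ for integers $|j|\le\lceil2m^2/\sigma\rceil$. Let $\mathcal H(0)$ be empty. If two points are not strictly separated, their inner products with $v$ either differ by at most $1/m$ or both have absolute value at least $2m/\sigma$. Thus, Assumption 1(b) holds with $K\le5m^2/\sigma$. Then $\ln(2J)=O(d\ln(m/\sigma))$, and Theorem 1 gives the claim. $\square$

### B.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Write $D_m$ for $D$. With $\sigma=1$, (4) gives $\mathbb E[(\bar wD_m)^2]\le C_d\ln^3m/m$. Summing over powers of two,
$$\mathbb E\sum_{m=2,4,8,\dots}\frac{m}{\ln^5m}\,\mathbb E\big[(\bar wD_m)^2\mid\gamma,z\big]<\infty.$$
Hence the summands tend to zero for almost every $(\gamma,z)$. If $\bar w>0$, it follows that $\mathbb P[D_m>\Delta\mid\gamma,z]\le\delta/3$ for large $m$. Lemma 1 then gives (3) as in Appendix B.2.

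This proves the claim for almost every $(a,c)\in[0,2]\times[-1,1]^d$. Apply it to $u\mapsto\phi(Nu)$ for each nonzero integer $N$. The algorithm is unchanged, and the scaled boxes cover $\mathbb R^{d+1}$. $\square$

**Corollary 2.** Here $k_\omega(v)=e^{-\omega^2\|v\|^2/2}$. Assumption 1(a) holds with equality, and $\Lambda$ has mass $\mathbb E[w(x)^2]\le1$. For $v\neq0$, the function $\omega\mapsto k_\omega(v)$ is continuous with total variation $2$. Thus, (b) holds with $K=2m$ cut points. Then $J=m^{O(1)}$, and Theorem 1 applies. $\square$

### B.5 Proof of Theorem 3

**A family of labels.** Take $\mathcal Y=[0,2]$ and $f(x,y)=y$. Given $x$, let $y$ be uniform on $[0,1]$ with probability $\mu(x)$, and let $y=2$ otherwise. With $\psi=\mathbb E_Q[\mu(x)]$, we have $L_Q(C_\tau)=\psi\tau$ for $\tau\le1$. If $\psi\ge1/3$ and $\eta\le\varepsilon/2$, then (3) is equivalent to
$$\varepsilon-\eta\le\psi\hat\tau\le\varepsilon.\tag{8}$$
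In that case, $|\varepsilon/\hat\tau-\psi|\le2\eta/\varepsilon$. We may assume $\eta\le\varepsilon/2$, since the theorem is trivial otherwise.

**Removing the perturbation.** Let $\rho=(4\delta)^{1/(d+1)}\le1$. The event $\|(\gamma,z)\|_\infty\le\rho$ has probability $4\delta$. On it, every input moves by at most $2\sigma\rho$ in the sup norm. A grid of spacing $5\sigma\rho$ has $N\ge\max\{2,(2/(5\sigma\rho))^d\}$ points in $\mathcal X$.

Let $P_X$ be supported on this grid. Let $\phi$ be constant on each of the disjoint cubes of radius $2\sigma\rho$ around its points. On the event above, the weights at the grid points take whatever values we prescribe. Thus, the algorithm succeeds with probability at least $3/4$ on every *fixed* instance on these $N$ points with weights in $[1/3,1]$.

**The first bound.** Using one point, the data depend on $\psi$ only through $m$ Bernoulli$(\psi)$ draws. Using two equally likely source points with $\mu=1$ and $\mu=0$, and varying only the weights, the data depend on $\psi$ only through $n$ such draws.

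For a small universal $c'$, the laws of $k$ Bernoulli draws with means $1/2$ and $1/2+c'/\sqrt k$ have total variation distance below $1/2$. No test can then be correct with probability $3/4$ under both. Hence $4\eta/\varepsilon\ge c'/\sqrt{\min(m,n)}$.

**The second bound.** We use Theorem 2 of Zeng et al. (2024). Suppose we observe $n'$ i.i.d. triples $(X,A,Y)$, where $X$ takes at most $N$ values, $A$ and $Y$ are binary, and $\pi(x)=\mathbb P[A=1\mid X=x]\in[1/4,3/4]$. Their theorem states that the minimax mean squared error for $\psi_1=\mathbb E[\mathbb E[Y\mid X,A=1]]$ is at least
$$c_1\min\{1,\,N/(n'\ln n')\}^2$$
for a universal $c_1>0$.

From such data, form source examples using the triples with $A=1$. Draw $y$ uniformly from $[0,1]$ with probability $(1+Y)/2$, and set $y=2$ otherwise. Form target examples from the inputs of a separate group of triples. This is an instance with $w=1/(4\pi)\in[1/3,1]$ and $\psi=(1+\psi_1)/2$.

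By Markov's inequality, $80m+n$ triples supply both samples with probability at least $0.95$. By (8), we can therefore estimate $\psi_1$ to within $4\eta/\varepsilon$ with probability at least $0.7$. Take the median of a sufficiently large constant number of repetitions, and clip it to $[0,1]$. If $\eta\le c\varepsilon$ with $c$ small enough, this estimator has mean squared error below $c_1$ and uses $n'=O(m+n)$ triples. Hence $n'\ln n'>N$, which gives the claim. $\square$

### B.6 Proof of Theorem 4

**Nondegenerate case.** Let $\mathcal A$ be the linear span of $H$. We first show that no nonzero linear functional on $\mathcal A$ is constant on $H$.

Such a constant could not be zero, so we may take it to be $1$. The functional is then invariant under left multiplication by $H$. Thus, the trivial representation is a quotient of $\mathcal A\subseteq(\mathbb R^d)^{\oplus d}$. By the Jordan–Hölder theorem, it is a composition factor of $\mathbb R^d$. That is, there are invariant subspaces $W'\subsetneq W$ such that $H$ acts trivially on $W/W'$. Choose $v\in W\setminus W'$ and $u\perp W'$ with $\langle u,v\rangle=1$. Then $\langle u,Bv\rangle=1$ on $H$, a contradiction.

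Write $B(\gamma)$ for the matrix in (5). For each unit $U\in\mathcal A$, the function $\gamma\mapsto\langle U,B(\gamma)\rangle$ is real analytic. It is nonconstant, since otherwise $\langle U,\cdot\rangle$ would be constant near the identity, and hence on the connected group $H$. At every $\gamma$, some derivative of positive order is therefore nonzero.

Choose a smooth, compactly supported probability density $\varrho$ on $\mathbb R^r$ that is positive on $[-1,1]^r$. We use the following van der Corput estimate (Stein, 1993, Chapter VIII, Proposition 5). If a smooth real phase $\Phi$ satisfies $|\partial^\alpha\Phi|\ge1$ on the support of a smooth cutoff $\varrho_0$, where $|\alpha|=k\ge1$, then $|\int e^{\mathrm it\Phi}\varrho_0|\le Ct^{-1/k}$. The constant depends only on $\varrho_0$, $k$, and a bound on the $C^{k+1}$ norm of $\Phi$.

For each unit $U$, cover the support of $\varrho$ by finitely many balls, on each of which some derivative is bounded away from zero. The same balls work for nearby $U$. A partition of unity and compactness of the unit sphere give $C,c>0$ such that
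$$\chi(U):=\int e^{\mathrm i\langle U,B(\gamma)\rangle}\varrho(\gamma)\,d\gamma\quad\text{satisfies}\quad|\chi(U)|\le C\|U\|^{-c}\qquad(U\in\mathcal A\setminus\{0\}).$$
The function $\chi$ is also Lipschitz.

Take $\Xi=B(\gamma)^\top$ with $\gamma\sim\varrho$. The uniform density on $[-1,1]^r$ is at most a constant times $\varrho$, so Lemma 2 gives Assumption 1(a) with $\Gamma=O(1)$.

For (b), let $(E_j)$ be an orthonormal basis of $\mathcal A$. Then $k_\omega(v)=\chi\big(\sum_j\langle\omega,E_jv\rangle E_j\big)$. For each $j$ with $E_jv\ne0$, include the hyperplanes on which $\langle\omega,E_jv\rangle$ lies on a grid of spacing $c'/m$ covering $[-C'm^{1/c},C'm^{1/c}]$. Consider two points that are not strictly separated. Either all of these coordinates differ by at most $c'/m$, or one coordinate has absolute value at least $C'm^{1/c}$ at both points. For suitable $c'$ and $C'$, the Lipschitz bound or the decay bound shows that the kernel values differ by at most $1/m$. Thus, $K=m^{O(1)}$, and Theorem 1 proves (i).

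**Degenerate case.** Rescale $u$ and $v$ so that $v\in\mathcal X$. Fix an even $N\ge2(m+n)$ and rationally independent $a_1,\dots,a_N\in(0,1)$. Let $P_X$ be uniform on the points $a_jv$. For a sign vector $s\in\{\pm1\}^N$ with sum zero, use the labels of Appendix B.5 with $\mu(a_jv)=\mathbb 1(s_j=1)$.

Take $\phi(x)=(3+\cos(t\langle u,x\rangle))/4$. By degeneracy,
$$w(a_jv)=\tfrac14\big(3+\cos(ta_j+t\sigma\langle u,z\rangle)\big)\in[1/2,1].$$
In particular, $\bar w\ge1/b$ and $\psi\in[1/3,2/3]$.

By Kronecker's theorem, there is a sequence $t\to\infty$ along which $e^{\mathrm ita_j}\to s_j$ for all $j$. Since $\langle u,z\rangle$ has a density, $t\sigma\langle u,z\rangle$ modulo $2\pi$ converges in law to a uniform angle $\vartheta$. The weight vector therefore converges in law to $\big((3+s_j\cos\vartheta)/4\big)_{j\le N}$. For these limiting weights, $\psi=(3+\cos\vartheta)/6$.

Suppose an algorithm is $(\varepsilon,\delta)$-PAC with excess $\eta=\varepsilon/5$. Its probability of satisfying (8) is upper semicontinuous in the weight vector, since (8) is a closed condition and the law of the data is continuous in total variation. By the portmanteau theorem, it satisfies (8) with probability at least $1-\delta$ under the limiting weights, for every $s$.

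Now draw $s$ uniformly at random. Each sample can be generated by choosing a sign and then a uniform point with that sign. The sign is positive with probability $1/2$ in the source and $\psi$ in the target. Choosing the points without replacement changes the joint law by at most $(m+n)^2/N$ in total variation. After this change, averaging over $s$ makes the sampled points a uniform tuple of distinct points, independent of their signs and of $\vartheta$. The labels depend only on the source signs. Hence $\hat\tau$ is independent of $\vartheta$.

Given $\hat\tau$, condition (8) confines $\psi$ to an interval $[a,5a/4]$. Since $\psi\le2/3$, it confines $\cos\vartheta=6\psi-3$ to an interval of length at most $1$. By convexity of $\arcsin$ on $[0,1]$, such an interval has probability at most
$$\max_{0\le a\le1}\frac{\arcsin a+\arcsin(1-a)}{\pi}=\frac12.$$
Thus, $1-\delta\le1/2+(m+n)^2/N$. Letting $N\to\infty$ contradicts $\delta<1/2$, which proves (ii). $\square$
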